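\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\newcommand{\Yos}[2]{{}^{#1}\!#2}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Compositions and Averages of Two Resolvents:\\
A Short Proof of the Wang--Bauschke Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
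\maketitle

\begin{abstract}\noindent
Wang and Bauschke proved that the fixed point set of an average of two
resolvents is a translate of the fixed point set of either composition of
two rescaled resolvents, and they determined the translations. We give a
short proof of the full theorem. The three sets are zero sets of sums of
two Yosida approximations whose indices add up to one. A one-line set
identity shows that moving part of the index from one operator to the
other only translates the zero set. The formulas for proximal mappings and
for projections follow.
\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, whose inner product and norm are written
$\scal{\cdot}{\cdot}$ and $\|\cdot\|$. An operator $B:\HH\To\HH$ is called
monotone when $u\in Bx$ and $u'\in Bx'$ imply $\scal{x-x'}{u-u'}\geq0$, and
maximal monotone when it also has no proper monotone extension. Its
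resolvent is $J_B:=(\Id+B)^{-1}$.

Fix maximal monotone operators $A_1,A_2$ and weights
$\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. The \emph{resolvent
average} $A$ and the rescaled operators $B_1,B_2$ are defined by
\[
J_A=\lambda_1J_{A_1}+\lambda_2J_{A_2},\qquad
B_1:=A_1/\lambda_2,\qquad B_2:=A_2/\lambda_1.
\]
The fixed point sets of the two compositions, and the set of cycles, are
\begin{gather*}
E:=\Fix(J_{B_1}J_{B_2}),\qquad F:=\Fix(J_{B_2}J_{B_1}),\\
S:=\menge{(x,y)}{x=J_{B_1}y,\ y=J_{B_2}x}.
\end{gather*}
Wang and Bauschke \cite[Theorems~3.6--3.8]{WB} found explicit
homeomorphisms among $E$, $F$, $S$ and $\Fix J_A$. When these sets are
nonempty, they identified a vector $u^*$ for which
\begin{equation}\label{e:goal}
\Fix J_A=E+\lambda_2u^*=F-\lambda_1u^*.
\end{equation}
For projections, this settles the two-set case of a question of Byrne on
recovering least squares solutions from limit cycles.

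\emph{Our aim is a simpler proof of this theorem. We view $E$, $\Fix J_A$
and $F$ as the members $Z_0$, $Z_{\lambda_2}$ and $Z_1$ of one family of
sets, and we obtain $Z_t=Z_0+tu^*$ directly from the definition of the
Yosida approximation.}

The proof in \cite{WB} has two parts. The first constructs a bijection
between $S$ and $\Fix J_A$ by rescaling resolvents in both directions
\cite[Lemmas~3.4 and~3.5]{WB} and composes it with bijections from $E$ and
$F$ to $S$. The second shows that the resulting maps are translations. It
invokes a theorem of Bauschke, Combettes and Reich \cite{BCR} on a
primal-dual pair of inclusions in $\HH\times\HH$. Bauschke, Wang and Wylie
\cite[Theorem~2.1]{BWW} gave an elementary proof of the bijection between
$S$ and $\Fix J_A$ for any finite number of operators, but their theorem
does not include \eqref{e:goal}. Later work on cycles \cite{ABRW,Al}
obtains translations between fixed point sets of compositions, again in a
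product space. Here Lemma~\ref{l:key} replaces both parts. The translations
come first, without reference to $S$ or to a product space, and the
homeomorphisms are read off from them.

The ingredients of that lemma are known. Sorting the zeros of a sum by the
value of one summand is the idea behind Attouch--Th\'era duality \cite{AT};
see \cite[Proposition~2.4]{BBHM}. The common dual problem of the three sets,
and descriptions of them as intersections, appear in
\cite[Theorems~3.2 and~3.3(vii),(x)]{WB}. The vector $u^*$ and the relation
$F=E+u^*$ come from \cite{BCR}. Our observation is that these intersections
are translates of one another term by term, which makes the two steps above
unnecessary. None of the results just cited is used in the proof.

Section~\ref{s:facts} recalls two basic properties of maximal monotone
operators. The theorem is stated and proved in Section~\ref{s:main} and
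specialized to proximal mappings and projections in Section~\ref{s:prox}.
An example is worked out in Section~\ref{s:ex}.

We keep the notation of \cite{WB}. Thus $\gr B$ is the graph of $B$,
$\widetilde B(u):=-B^{-1}(-u)$, and $\Fix T:=\menge{x}{Tx=x}$. The set of
proper lower semicontinuous convex functions on $\HH$ is $\Gamma(\HH)$. A
function $f\in\Gamma(\HH)$ has conjugate $f^*$, subdifferential
$\partial f$ and proximal mapping $\prox_f:=J_{\partial f}$. A nonempty
closed convex set $C$ has normal cone operator $N_C$ and projection
$P_C=J_{N_C}$.

\section{Auxiliary facts}\label{s:facts}

\begin{fact}\label{f:basic}
Let $B:\HH\To\HH$ be maximal monotone.
\begin{enumerate}
\item \emph{(Minty \cite{Minty})} For every $t>0$, the resolvent $J_{tB}$ is
single-valued and defined on all of $\HH$.
\item For every $u\in\HH$, the set $B^{-1}(u)$ is closed and convex.
\end{enumerate}
\end{fact}

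Item (i) serves only to make the resolvents ordinary mappings. Item (ii),
which is needed only in Corollary~\ref{c:sets}, holds because maximality
gives
$B^{-1}(u)=\bigcap_{(a,b)\in\gr B}\menge{x}{\scal{x-a}{u-b}\geq0}$.

We allow the index $t=0$ in the \emph{Yosida approximation} $\Yos{t}{B}$,
which is defined for $t\geq0$ by
\begin{equation}\label{e:yosida}
(\Yos{t}{B})^{-1}(u):=B^{-1}(u)+tu.
\end{equation}
Thus $u\in\Yos{t}{B}(z)$ means $u\in B(z-tu)$, and for $t>0$ this says
$z-tu=J_{tB}z$. We recover the usual formulas
\begin{equation}\label{e:usual}
\Yos{0}{B}=B,\qquad \Yos{t}{B}=(\Id-J_{tB})/t\quad(t>0).
\end{equation}

\section{Fixed points of the average and of the compositions}\label{s:main}

\subsection{One family of inclusion problems}

For $t\in[0,1]$, set
\[
Z_t:=\menge{z\in\HH}{0\in\Yos{t}{B_1}(z)+\Yos{1-t}{B_2}(z)}.
\]
Since $\lambda_2B_1=A_1$ and $\lambda_1B_2=A_2$, \eqref{e:usual} gives
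\begin{align*}
\Yos{0}{B_1}+\Yos{1}{B_2}&=(\Id+B_1)-J_{B_2},\\
\Yos{\lambda_2}{B_1}+\Yos{\lambda_1}{B_2}
 &=\frac{\Id-J_{A_1}}{\lambda_2}+\frac{\Id-J_{A_2}}{\lambda_1}
  =\frac{\Id-J_A}{\lambda_1\lambda_2},\\
\Yos{1}{B_1}+\Yos{0}{B_2}&=(\Id+B_2)-J_{B_1}.
\end{align*}
Taking zeros, we find
\begin{equation}\label{e:three}
Z_0=E,\qquad Z_{\lambda_2}=\Fix J_A,\qquad Z_1=F.
\end{equation}

\subsection{Description of the solution sets}

For $u\in\HH$, set
\[
K(u):=B_1^{-1}(u)\cap\big(B_2^{-1}(-u)-u\big)
     =\menge{x}{u\in B_1x,\ -u\in B_2(x+u)},
\]
and let
\[
U:=J_{B_1^{-1}+\widetilde{B_2}}(0)
  =\menge{u}{0\in u+B_1^{-1}(u)-B_2^{-1}(-u)}.
\]

\begin{lemma}\label{l:key}
Either $U=\varnothing$ and every $Z_t$ is empty, or $U$ is a singleton
$\{u^*\}$ and
\[
(\forall t\in[0,1])\qquad Z_t=K(u^*)+tu^*\neq\varnothing.
\]
\end{lemma}

\begin{proof}
By definition, $Z_t$ is the union over $u\in\HH$ of the sets
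$(\Yos{t}{B_1})^{-1}(u)\cap(\Yos{1-t}{B_2})^{-1}(-u)$. By
\eqref{e:yosida}, such a set equals
\begin{equation}\label{e:key}
\big(B_1^{-1}(u)+tu\big)\cap\big(B_2^{-1}(-u)-u+tu\big)=K(u)+tu.
\end{equation}
Two sets meet exactly when their difference contains $0$, so
$K(u)\neq\varnothing$ if and only if $u\in U$. There is at most one such
$u$: if $x\in K(u)$ and $x'\in K(u')$, then the monotonicity of $B_1$ and
$B_2$ yields
\[
0\leq\scal{x-x'}{u-u'}+\scal{(x+u)-(x'+u')}{u'-u}=-\|u-u'\|^2.\qedhere
\]
\end{proof}

\subsection{Relationship among the fixed point sets}

The following statement contains \cite[Theorems~3.6, 3.7 and~3.8]{WB}, with
the same vector $u^*$.

\begin{theorem}[Wang--Bauschke]\label{t:main}
If $U=\varnothing$, then $E$, $F$, $S$ and $\Fix J_A$ are empty. Otherwise
$U=\{u^*\}$, the four sets are nonempty,
\[
\Fix J_A=E+\lambda_2u^*=F-\lambda_1u^*,\qquad S=\menge{(x,x+u^*)}{x\in E},
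\]
and the following mappings are homeomorphisms.
\begin{enumerate}
\item $E\to\Fix J_A:x\mapsto\lambda_1x+\lambda_2J_{B_2}x=x+\lambda_2u^*$,
with inverse $z\mapsto J_{A_1}z$.
\item $F\to\Fix J_A:y\mapsto\lambda_1J_{B_1}y+\lambda_2y=y-\lambda_1u^*$,
with inverse $z\mapsto J_{A_2}z$.
\item $S\to\Fix J_A:(x,y)\mapsto\lambda_1x+\lambda_2y$,
with inverse $z\mapsto(J_{A_1}z,J_{A_2}z)$.
\item $E\to S:x\mapsto(x,J_{B_2}x)$ and $F\to S:y\mapsto(J_{B_1}y,y)$,
with inverses $(x,y)\mapsto x$ and $(x,y)\mapsto y$.
\end{enumerate}
\end{theorem}

\begin{proof}
By its definition, $S$ is the graph of $J_{B_2}|_E$. Hence \eqref{e:three}
and Lemma~\ref{l:key} settle the case $U=\varnothing$. In the other case
they give
\[
E=K(u^*)\neq\varnothing,\qquad F=E+u^*,\qquad \Fix J_A=E+\lambda_2u^*.
\]
Let $x\in E$, and put $y:=x+u^*$ and
$z:=x+\lambda_2u^*=y-\lambda_1u^*=\lambda_1x+\lambda_2y$.
As $x\in K(u^*)$, we have $u^*\in B_1x$ and $-u^*\in B_2y$, that is,
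$\lambda_2u^*\in A_1x$ and $-\lambda_1u^*\in A_2y$. These four inclusions
say that
\[
J_{B_1}y=x,\qquad J_{B_2}x=y,\qquad J_{A_1}z=x,\qquad J_{A_2}z=y.
\]
As $x$ runs through $E$, the points $y$, $z$ and $(x,y)$ therefore run
through $F$, $\Fix J_A$ and $S$. Each of $x$, $y$, $z$, $(x,y)$ is a
continuous affine function of each of the others, and the mappings and
inverses in (i)--(iv) are among these functions.
\end{proof}

We also recover \cite[Corollary~3.9]{WB}. Its statement mentions the dual
solution set
\[
S^*:=\big((\Id-R)^{-1}+(B_1\times B_2)^{-1}\big)^{-1}(0,0),
\quad\text{where } R(x,y):=(y,x).
\]

\begin{corollary}\label{c:sets}
The following hold.
\begin{enumerate}
\item $S^*=\menge{(u,-u)}{u\in U}$. Hence $E$, $F$, $S$, $S^*$, $\Fix J_A$
are all empty or all nonempty.
\item If one of $E$, $F$, $S$, $\Fix J_A$ is a singleton, then all four are.
\item These four sets are closed and convex, and
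$\Fix J_A=\lambda_1E+\lambda_2F$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i). We have $(u,v)\in S^*$ if and only if there are $x,y$ with
$u\in B_1x$, $v\in B_2y$ and $(u,v)=(\Id-R)(-x,-y)=(y-x,x-y)$. This means
that $v=-u$ and $K(u)\neq\varnothing$.

(ii). The four sets are in bijection by Theorem~\ref{t:main}.

(iii). We may assume that $U=\{u^*\}$. By Fact~\ref{f:basic}(ii),
$E=K(u^*)$ is closed and convex. By the formulas in Theorem~\ref{t:main},
so are the other three sets. Finally,
$\lambda_1E+\lambda_2F=\lambda_1E+\lambda_2E+\lambda_2u^*
=E+\lambda_2u^*=\Fix J_A$.
\end{proof}

\section{Proximal mappings and projections}\label{s:prox}

Let $f_1,f_2\in\Gamma(\HH)$, and put $h_1:=f_1/\lambda_2$ and
$h_2:=f_2/\lambda_1$. Theorem~\ref{t:main} applies to $A_i=\partial f_i$,
with $J_{A_i}=\prox_{f_i}$ and $J_{B_i}=\prox_{h_i}$. In
\cite[Sections~4.3 and~4.5]{WB} the translations are expressed through the
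solution of a Fenchel dual problem. To obtain that form, we only have to
identify $u^*$.

\begin{corollary}\label{c:prox}
Suppose that $A_i=\partial f_i$ and $\Fix J_A\neq\varnothing$. Then
$\bar\phi:=-u^*$ is the unique minimizer of
$d(\phi):=h_1^*(-\phi)+h_2^*(\phi)+\tfrac12\|\phi\|^2$, and
\[
\Fix(\lambda_1\prox_{f_1}+\lambda_2\prox_{f_2})
=E-\lambda_2\bar\phi=F+\lambda_1\bar\phi.
\]
\end{corollary}

\begin{proof}
Take $x\in K(u^*)$. Then $x\in\partial h_1^*(-\bar\phi)$ and
$x-\bar\phi\in\partial h_2^*(\bar\phi)$. So $d(\bar\phi)$ is finite, and
for every $w\in\HH$,
\[
d(\bar\phi+w)-d(\bar\phi)\geq
-\scal{x}{w}+\scal{x-\bar\phi}{w}+\scal{\bar\phi}{w}+\tfrac12\|w\|^2
=\tfrac12\|w\|^2.
\]
The set identities are those of Theorem~\ref{t:main}.
\end{proof}

For projections, $u^*$ is the familiar displacement vector of the two sets;
see \cite{BB}.

\begin{corollary}\label{c:proj}
Let $C_1,C_2\subseteq\HH$ be nonempty, closed and convex, and set
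$v:=P_{\overline{C_2-C_1}}(0)$. Then
\[
\Fix(\lambda_1P_{C_1}+\lambda_2P_{C_2})
=\Fix(P_{C_1}P_{C_2})+\lambda_2v=\Fix(P_{C_2}P_{C_1})-\lambda_1v.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:main} with $A_i=B_i=N_{C_i}$. If $U=\varnothing$, all
three sets are empty. Otherwise take $x\in K(u^*)$ and put $y:=x+u^*$, so
that $u^*\in N_{C_1}(x)$ and $-u^*\in N_{C_2}(y)$. Then
$u^*=y-x\in C_2-C_1$, and for all $c_1\in C_1$ and $c_2\in C_2$,
\[
\scal{u^*}{(c_2-c_1)-u^*}=\scal{u^*}{c_2-y}-\scal{u^*}{c_1-x}\geq0.
\]
Hence $u^*=v$.
\end{proof}

\section{An example and a final remark}\label{s:ex}

\begin{example}
Take $\HH=\RR$, $A_1x=2x$ and $A_2x=2(x-1)$, as in
\cite[Example~5.6]{WB}. Then
$K(u)=\{\lambda_2u/2\}\cap\{1-\lambda_1u/2-u\}$, which is nonempty only for
$u=2/3$. Lemma~\ref{l:key} gives $Z_t=\{(\lambda_2+2t)/3\}$. Setting
$t=0,\lambda_2,1$, we obtain
\[
E=\{\lambda_2/3\},\qquad \Fix J_A=\{\lambda_2\},\qquad
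F=\{(\lambda_2+2)/3\}
\]
without computing a resolvent.
\end{example}

\begin{remark}
The family $(Z_t)$ explains why $A_1$ is divided by $\lambda_2$ and $A_2$
by $\lambda_1$. For $0<t<1$, \eqref{e:usual} gives
\[
Z_t=\Fix\big((1-t)J_{tB_1}+tJ_{(1-t)B_2}\big),
\]
so the weight of each resolvent is the index of the other. The argument is
specific to two operators, because \eqref{e:key} relies on two vectors with
sum zero having the form $u$ and $-u$. We make no claim about Byrne's
question for three or more sets.
\end{remark}

\end{document}
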